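\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Fully Distributed Adaptive Consensus for Linear Multi-agent Systems with Directed Leader-Follower Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the adaptive consensus theorem of Li, Wen, Duan, and Ren. The theorem concerns identical stabilizable linear agents on a fixed directed graph, in which a leader with zero input has a path to every follower. The original proof uses an integral-type Lyapunov function matched to a cubic factor in the coupling gain. We use a fixed weighted norm of the consensus error instead. No diagonal Lyapunov inequality or invariance principle is needed, and the cubic factor plays no role. With the same feedback matrices and adaptive law, the proof covers every locally Lipschitz coupling gain that is at least as large as the nonnegative adaptive weight. It also gives containment for several zero-input leaders, provided that each follower can be reached from one of them.
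\end{abstract}

\begin{IEEEkeywords}
Multi-agent system, consensus, adaptive control, directed graph, high-gain feedback.
\end{IEEEkeywords}

\section{Introduction}

A consensus protocol steers a group of agents to a common trajectory while each agent measures only its neighbors \cite{ren2007}. For agents with general linear dynamics, a static protocol achieves this once its coupling gain exceeds a threshold set by the Laplacian spectrum \cite{li2010,zhang2011}. An individual agent does not know this spectrum. Adaptive protocols therefore let the agents raise their own coupling weights, as was done for undirected graphs in \cite{li2013}.

Li, Wen, Duan, and Ren \cite{lwdr} solved the problem for directed graphs having a spanning tree rooted at a zero-input leader. They multiply each adaptive weight by the cube of a quadratic function of the local error. Their proof first obtains a diagonal solution of a Lyapunov inequality for the Laplacian block of the followers. It then differentiates an integral-type Lyapunov function, absorbs an indefinite term by Young's inequality, and invokes LaSalle's principle. The simplest argument of this type that we know is due to Lv, Li, Duan, and Feng \cite{lv}. It has a polynomial Lyapunov function, but it concerns a different protocol, with an additive gain, and it retains the other three ingredients. Protocols without the extra factor are studied on directed graphs in \cite{noj,stoorvogel}, where a dead zone in the adaptive law yields approximate synchronization under disturbances. The Lyapunov function in \cite{stoorvogel} is weighted by the inverse gains and uses their monotonicity in time, which the gains of \cite{lwdr} lack. In all these analyses the gains appear in the Lyapunov function, so their variation has to be accounted for.

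In this note, we prove the theorem of \cite{lwdr} with a function that contains no gain. In a weighted $1$-norm, the coupling dissipates the actuated part of the error, however the gains vary. The unactuated part is stable by design. Together these facts give one scalar differential inequality, from which the theorem follows. The only property of the gains that enters the inequality is a lower bound, so the same proof covers the protocol of \cite{lv} and the protocol with no extra factor.

Two ideas are borrowed. The separation of an output from stable zero dynamics, with the adaptive law serving as a bound on the output energy, comes from classical high-gain adaptive control; see Byrnes and Willems \cite{byrnes}. Weighted $1$-norms were used for diagonal adaptive gains by Sun, Rantzer, Li, and Robertsson \cite{sun}, whose work is the closest to ours in method. Their stabilization theorems assume a nonsingular input matrix and monotone gains, and neither assumption is made here.

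Section II contains the one graph lemma that we need. Section III states the problem, and Section IV proves the main theorem. Section V treats multiple leaders, Section VI works out an example, and Section VII concludes.

\section{Mathematical Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $1$-norm, and $\mathbf 1$ for a vector of ones. Inequalities between vectors are entrywise. For a symmetric matrix, $X>0$ means positive definite. If $f$ is continuously differentiable, then $\|f(t)\|$ is locally Lipschitz, and hence locally absolutely continuous. Wherever its derivative exists, it equals $f^T\dot f/\|f\|$ if $f\ne0$, and it equals zero if $f=0$, since such a point is a minimum. Differential inequalities for norms are understood to hold almost everywhere.

Let $\mathcal G$ be a fixed directed graph on the nodes $0,\dots,N$. Its weights satisfy $a_{ij}>0$ if there is an edge from $j$ to $i\neq j$, in which case $j$ is a neighbor of $i$, and $a_{ij}=0$ otherwise. The Laplacian has entries $\mathcal L_{ii}=\sum_j a_{ij}$ and $\mathcal L_{ij}=-a_{ij}$ for $j\ne i$. The nodes are divided into leaders, which have no neighbors, and followers. Listing the leaders first gives
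\[
\mathcal L=\begin{bmatrix}0&0\\ \mathcal L_2&\mathcal L_1\end{bmatrix}.
\]
The following fact is standard in $M$-matrix theory \cite{berman}, and the vector $q$ is also used in \cite{lwdr}. We include the proof.

\begin{lemma}\label{lem}
If every follower can be reached from some leader, then $\mathcal L_1$ is invertible, its inverse has nonnegative entries, and $q^T=\mathbf 1^T\mathcal L_1^{-1}$ has positive entries.
\end{lemma}

\begin{IEEEproof}
Suppose that $\mathcal L_1v\ge0$, and extend $v$ by zero to the leaders. If $v$ has a negative minimum at node $i$, then $\sum_j a_{ij}(v_i-v_j)\ge0$ forces every neighbor of $i$ to attain the minimum too. Following a path back to a leader gives a contradiction, so $v\ge0$. Applied to $\pm v$, this shows that the kernel of $\mathcal L_1$ is trivial. Applied to the columns of $\mathcal L_1^{-1}$, it shows that they are nonnegative. These columns are nonzero, so $q>0$.
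\end{IEEEproof}

\section{Problem Statement and Motivations}

The agents obey
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad i=0,\dots,N.
\end{equation}
Until Section V, agent $0$ is the only leader, and $u_0=0$.

{\it Assumption 1:} There is a directed path in $\mathcal G$ from the leader to every follower.

The goal is leader-follower consensus, that is, $x_i(t)-x_0(t)\to0$ for every $i$. Let $P>0$ satisfy
\begin{equation}\label{lmi}
AP+PA^T-2BB^T<0.
\end{equation}
Such a $P$ exists exactly when $(A,B)$ is stabilizable \cite{li2010}. Put $K=-B^TP^{-1}$ and $\Gamma=P^{-1}BB^TP^{-1}$. Follower $i$ measures $\xi_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$ and applies
\begin{equation}\label{protocol}
u_i=k_iK\xi_i,\qquad \dot c_i=\xi_i^T\Gamma\xi_i,\qquad k_i=\phi_i(c_i,\xi_i).
\end{equation}
We call $c_i$ the adaptive weight and $k_i$ the coupling gain. Theorem 1 of \cite{lwdr} states that, under Assumption 1, the choice
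\begin{equation}\label{cubic}
k_i=c_i(1+\xi_i^TP^{-1}\xi_i)^3,\qquad c_i(0)\ge1,
\end{equation}
achieves consensus and makes each $c_i$ converge to a finite limit. Our aim is to prove this without using the form of \eqref{cubic}, so we keep only the following property.

{\it Assumption 2:} For each follower, $c_i(0)\ge0$, the function $\phi_i$ is locally Lipschitz, and $\phi_i(c,\eta)\ge c$ for all $c\ge0$ and $\eta\in\mathbf R^n$.

\section{Distributed Adaptive Consensus Protocol Analysis}

The rows of $\mathcal L$ sum to zero, so $\xi_i=\sum_{j=1}^N\mathcal L_{ij}(x_j-x_0)$. By Lemma \ref{lem}, consensus is equivalent to $\xi=(\xi_1,\dots,\xi_N)\to0$. Differentiation gives
\begin{equation}\label{error}
\dot\xi_i=A\xi_i-\sum_{j=1}^N\mathcal L_{ij}k_jBB^TP^{-1}\xi_j .
\end{equation}

Choose a basis that diagonalizes $P$ and $BB^T$ simultaneously. That is, take $T$ with
\[
TPT^T=I,\qquad TBB^TT^T=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad D>0\ \text{diagonal}.
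\]
Split $T\xi_i=(y_i,z_i)$ and $TAT^{-1}=[A_{rs}]_{r,s=1,2}$ in the same way, omitting any empty block. Since $P^{-1}=T^TT$, the closed loop becomes
\begin{equation}\label{loop}
\begin{aligned}
\dot y_i&=A_{11}y_i+A_{12}z_i-\sum_{j=1}^N\mathcal L_{ij}k_jDy_j,\\
\dot z_i&=A_{21}y_i+A_{22}z_i,\qquad\qquad \dot c_i=y_i^TDy_i .
\end{aligned}
\end{equation}
Multiplying \eqref{lmi} by $T$ on the left and $T^T$ on the right, and reading off the lower diagonal block, gives $A_{22}+A_{22}^T<0$.

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and let $P>0$ solve \eqref{lmi}. Then every solution of \eqref{agents} and \eqref{protocol} exists for all $t\ge0$, leader-follower consensus is achieved, and each $c_i$ converges to a finite limit. In particular, this holds for the protocol \eqref{cubic} of \cite{lwdr}.
\end{theorem}

\begin{IEEEproof}
Work on the maximal interval of existence $[0,\tau)$. Each $c_i$ is nondecreasing, so $k_i\ge c_i\ge0$. Choose $\varepsilon>0$, and then $a>0$, such that for all $y$ and $z$,
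\begin{gather*}
z^TA_{22}z\le-2\varepsilon\|z\|^2,\qquad \|A_{12}z\|_1\le a\|z\|,\\
\max\{\|A_{11}y\|_1,\ \|A_{21}y\|,\ \varepsilon\|y\|_1\}\le a\|Dy\|_1 .
\end{gather*}

Put $s_i=\|Dy_i\|_1$, and let $\sigma_i$ be the vector of signs of $y_i$, so that $\frac{d}{dt}\|y_i\|_1=\sigma_i^T\dot y_i$. We have $\sigma_i^TDy_j\le s_j$, with equality for $j=i$ because $D$ is positive diagonal. Since $\mathcal L_{ij}k_j\le0$ for $j\ne i$, \eqref{loop} gives
\begin{equation}\label{two}
\begin{aligned}
\tfrac{d}{dt}\|y_i\|_1&\le as_i+a\|z_i\|-\sum_{j=1}^N\mathcal L_{ij}k_js_j,\\
\tfrac{d}{dt}\|z_i\|&\le as_i-2\varepsilon\|z_i\| .
\end{aligned}
\end{equation}
With $q$ from Lemma \ref{lem}, define a norm of $\xi$ by
\[
W=\sum_{i=1}^Nq_i\Big(\|y_i\|_1+\frac a\varepsilon\|z_i\|\Big).
\]
Because $\sum_iq_i\mathcal L_{ij}=1$, the coupling terms in \eqref{two} add up to $-\sum_jk_js_j$. Using $\varepsilon\|y_i\|_1\le as_i$ and $k_i\ge c_i$, we obtain
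\begin{equation}\label{key}
\dot W\le\sum_{i=1}^Nq_i\Big[\Big(a+\frac{a^2}{\varepsilon}\Big)s_i-a\|z_i\|\Big]-\sum_{i=1}^Nk_is_i
\le-\varepsilon W+\sum_{i=1}^N(b-c_i)s_i,
\end{equation}
where $b=(2a+a^2/\varepsilon)\max_iq_i$.

Let $g=\sum_i\max\{b-c_i,0\}\,s_i$. The $i$th summand is at most $bs_i$, and it vanishes once $c_i$ reaches $b$. The Cauchy--Schwarz inequality gives $s_i^2\le\operatorname{tr}(D)\,\dot c_i$, so the square of that summand has integral at most $b^3\operatorname{tr}(D)$. Hence $\int_0^\tau g^2<\infty$. By \eqref{key},
\begin{equation}\label{square}
\tfrac{d}{dt}W^2\le-2\varepsilon W^2+2Wg\le-\varepsilon W^2+g^2/\varepsilon .
\end{equation}
Integration shows that $W$ is bounded and square integrable on $[0,\tau)$. As $\dot c_i$ is at most a constant times $W^2$, each $c_i$ is bounded too. Therefore $\tau=\infty$, and the nondecreasing functions $c_i$ converge. Finally, \eqref{square} shows that $W^2-\varepsilon^{-1}\int_0^tg^2$ is nonincreasing. Thus $W$ has a limit, which is zero because $W$ is square integrable.
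\end{IEEEproof}

\begin{remark}
The Lyapunov function of \cite{lwdr} contains terms $c_i\int_0^{\xi_i^TP^{-1}\xi_i}\rho_i(s)\,ds$, where $\rho_i(s)=(1+s)^3$. Differentiating $c_i$ there creates a positive term, and the cubic growth serves to absorb it. No such term arises from $W$. Moreover, the asymmetry of $\mathcal L_1$ is handled by the single identity $q^T\mathcal L_1=\mathbf 1^T$, so no eigenvalue of $\mathcal L_1$ or of a symmetrization of it is needed. The price is one change of basis and the use of norms in place of squared norms.
\end{remark}

\begin{remark}
Assumption 2 admits $k_i=c_i\rho_i(\xi_i^TP^{-1}\xi_i)$ for any locally Lipschitz $\rho_i\ge1$, with no condition on monotonicity or growth. It also admits the gain $k_i=c_i+\xi_i^TP^{-1}\xi_i$ of \cite{lv} and the plain gain $k_i=c_i$, and different followers may make different choices. The graph-dependent quantities $q$ and $b$ occur only in the proof, so all these protocols are fully distributed.
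\end{remark}

\section{Extensions to the Case with Multiple Leaders}

Now let agents $0,\dots,M$ be leaders with zero inputs, and let the remaining agents be followers that apply \eqref{protocol}. The containment problem \cite{cao} asks that the followers approach the convex hull of the leaders. The next result includes Theorem 2 of \cite{lwdr}.

\begin{theorem}
Suppose that every follower can be reached from some leader, that Assumption 2 holds, and that $P>0$ solves \eqref{lmi}. Then every solution exists for all $t\ge0$, the distance from each follower's state to the convex hull of the leaders' states tends to zero, and each $c_i$ converges to a finite limit.
\end{theorem}

\begin{IEEEproof}
The errors $\xi_i=\sum_{j=0}^N\mathcal L_{ij}x_j$ satisfy \eqref{error}, with the sum taken over the followers, and Lemma \ref{lem} applies. The proof of Theorem \ref{main} therefore gives global existence, convergence of the $c_i$, and $\xi\to0$. Stack the states of the followers in $x_F$ and those of the leaders in $x_L$, and put $\Pi=-\mathcal L_1^{-1}\mathcal L_2$. Then
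\[
x_F-(\Pi\otimes I_n)x_L=(\mathcal L_1^{-1}\otimes I_n)\xi\to0 .
\]
The entries of $\Pi$ are nonnegative by Lemma \ref{lem}, and $\Pi\mathbf 1=\mathbf 1$ because $\mathcal L_1\mathbf 1+\mathcal L_2\mathbf 1=0$. Each block of $(\Pi\otimes I_n)x_L$ is thus a convex combination of the leaders' states.
\end{IEEEproof}

\section{Illustrative Example}

The constants in the proof can be computed by hand for double integrators. Take
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
P=\frac12\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad
T=\sqrt2\begin{bmatrix}1&1\\1&0\end{bmatrix}.
\]
Then \eqref{lmi} holds, $D=2$, $A_{11}=A_{21}=1$, and $A_{12}=A_{22}=-1$, so we may take $\varepsilon=1/2$ and $a=1$. Let $\mathcal G$ have the edges $0\to1$, $1\to2$, $2\to3$, and $3\to1$, all of unit weight. Then $q=(3,5,4)^T$ and $b=20$. For all gains satisfying Assumption 2, inequality \eqref{key} reads
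\[
\dot W\le-\frac12W+2\sum_{i=1}^3(20-c_i)|y_i|,\qquad W=\sum_{i=1}^3q_i(|y_i|+2|z_i|).
\]
Since $\dot c_i=2y_i^2$, the integral of $y_i^2$ over the times when $c_i<20$ is at most $10$. After those times, the $i$th forcing term is nonpositive.

\section{Conclusion}

We have derived the consensus and containment theorems of \cite{lwdr} from one differential inequality for a weighted norm of the error. For identical stabilizable linear agents on a fixed graph, with every follower reachable from a zero-input leader, the cubic gain can be replaced by any locally Lipschitz gain bounded below by the nonnegative adaptive weight. The argument relies on the invertibility of $\mathcal L_1$ and on relative state measurements. It would be of interest to find equally short proofs for leaderless graphs and for output feedback.

\end{document}
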